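\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\title{Short Hardness Proofs for Strictly Stable \\ and Directed Stable Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kun, Powers, and Reyzin proved that for every fixed $k \ge 2$ it is NP-complete
to decide whether a graph has a strictly stable $k$-coloring, that is, a strict
pure equilibrium of the network anti-coordination game. We give a short proof
that treats all $k \ge 2$ at once, including the strictly unfriendly partition
problem ($k=2$). The construction consists of triangles and a single equality
gadget, and it is verified by counting neighbors. A local modification then
yields their other main theorem, that for every fixed $k \ge 2$ it is
NP-complete to decide whether a directed graph has a stable $k$-coloring.
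\end{abstract}

\section{Introduction}

In an anti-coordination game, players gain by acting differently from one
another, as nearby radio stations do when they pick frequencies. To play such a
game on a graph, each vertex picks one of $k$ colors and earns one unit for
every neighbor that picks a different color. In a directed graph only
out-neighbors count.

The pure equilibria of this game are called stable colorings, and the strict
pure equilibria are called strictly stable colorings. A finite undirected graph
always has a stable coloring, since any coloring with the fewest monochromatic
edges is one. This guarantee is lost if we ask for strictness or allow directed
edges, and Kun, Powers, and Reyzin~\cite{KPR13} showed that in both settings the
existence question is NP-complete.

In this paper we derive both theorems from one gadget, a copy of $K_{k-1}$
joined to two vertices. In a strictly stable coloring the gadget forces the two
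vertices to agree, and it gives each of them one neighbor of every other color.
A vertex attached to two gadgets can therefore tolerate one neighbor of its own
color. A triangle of such vertices expresses exactly the constraint ``not all
three are equal,'' whatever the number of colors.

\subsection{Previous work}

Strictly stable $2$-colorings are the \emph{strictly unfriendly partitions} of
Shafique and Dutton~\cite{SD09}. Kun~et~al.~\cite{KPR13} prove their hardness by
a reduction from 3-SAT. It encodes each literal by a pair of vertices, and it
uses a clause gadget checked in six cases, a persistence gadget, a negation
gadget, and pendant vertices that stabilize the literals. For $k \ge 3$ they
give a separate, short reduction from graph coloring, which completes every edge
to a $K_k$. Their directed theorem takes two further reductions, one from
balanced unfriendly partition to the case $k=2$, and one from that case to
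larger $k$.

Jain, Stephan, and Tang~\cite{JST26} recently reproved the undirected theorem,
starting from 3-SAT with at most three occurrences of each variable. They use
variable gadgets, clause gadgets, and anchor vertices that supply constant
colors, with different constructions for $k=2$ and $k \ge 3$. Their reductions
give more than NP-hardness on general graphs: they obtain explicit lower bounds
under the Exponential Time Hypothesis, and hardness at maximum degree three for
$k \in \{2,3\}$.

Stable $2$-colorings of directed graphs are also known as \emph{majority
$2$-colorings}. Under this name the problem was shown to be NP-complete by
Bang-Jensen~et~al.~\cite{BBHY18}, even for strongly connected $3$-out-regular
digraphs, and by Anastos~et~al.~\cite{ALST19}. Qiu~et~al.~\cite{Qiu23} prove
hardness for two-action threshold anti-coordination games in which a player also
counts its own action. Our directed reduction simulates this kind of
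self-counting.

The ingredients of our proofs are not new. Representing a not-all-equal
constraint by a triangle is the idea of the textbook reduction to
MAX-CUT~\cite{Pap94}. A $K_{k-1}$ joined to two vertices is the folklore
equality gadget for proper colorings. For $k=2$ it is a vertex of degree two,
which both~\cite{KPR13} and~\cite{JST26} use to copy colors. Its directed form
is sketched in~\cite{KPR13} as a way to model coordination, and that paper also
exploits the instability of the directed $3$-cycle. Our contribution is the way
these pieces are combined. Doubling the equality gadget makes one triangle work
for every $k$, and closing the directed gadget into a cycle turns stability into
strict stability.

\subsection{Results}

We give new proofs of the two main theorems of~\cite{KPR13}.

\begin{enumerate}
\item \emph{For every fixed $k \ge 2$, it is NP-complete to decide whether an
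undirected graph has a strictly stable $k$-coloring.} \\
One construction and one argument cover all $k$. The graph needs no negation
gadgets, constant colors, or pendant vertices, and we never enumerate the
colorings of a gadget.

\item \emph{For every fixed $k \ge 2$, it is NP-complete to decide whether a
directed graph has a stable $k$-coloring.} \\
This follows from the first result by adding $k$ vertices at each vertex. In
particular, the hardness of balanced unfriendly partition is not needed.
\end{enumerate}

\section{Preliminaries}

All graphs are finite and have no loops or parallel edges. As in~\cite{KPR13}, a
directed graph may contain both $(u,v)$ and $(v,u)$. A \textbf{$k$-coloring} of
$G=(V,E)$ is any map $c: V \to \{1,\dots,k\}$. Given $c$, let $n_j(v)$ be the
number of neighbors of $v$ that have color $j$, counting only out-neighbors if
$G$ is directed.

By choosing color $j$, the vertex $v$ earns its (out-)degree minus $n_j(v)$.
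Accordingly, $v$ is \textbf{stable} if
\[
  n_{c(v)}(v) \le n_j(v) \qquad \text{for all } j \ne c(v),
\]
and \textbf{strictly stable} if all these inequalities are strict. A coloring is
stable, or strictly stable, if every vertex is. Both conditions can be checked
in polynomial time, so both of our decision problems are in NP.

\medskip
\noindent \textbf{The starting problem}\ \
An instance of \textbf{NAE$_k$} is a list of triples of variables, where a
variable may be repeated within a triple. The question is whether the variables
in the list can be colored with $k$ colors so that no triple is monochromatic.

The only outside fact we use is that NAE$_k$ is NP-hard for every fixed
$k \ge 2$. For $k \ge 3$ it contains graph $k$-colorability
\cite[problem GT4]{GJ79}, with an edge $\{x,y\}$ written as $(x,y,y)$. For $k=2$
it is $2$-colorability of hypergraphs with edges of size at most three, also
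called monotone not-all-equal 3-SAT, whose hardness is due to
Lov\'asz~\cite{Lov73}; see \cite[problem SP4]{GJ79}.\footnote{For completeness,
here is the standard reduction from 3-SAT. Take a variable for each literal, and
one more variable $f$ whose color is read as ``false.'' For each clause
$p \vee q \vee r$, add a new complementary pair $z,\bar z$ and the triples
$(p,q,z)$ and $(\bar z,r,f)$. Force every complementary pair $x, \bar x$ to
differ by the triple $(x,\bar x,\bar x)$. If $p,q,r$ are all false, either value
of $z$ makes one of the clause's two triples monochromatic. Otherwise neither is
monochromatic if we take $z$ false when $p$ or $q$ is true, and $z$ true when
only $r$ is true.}

\section{Strictly stable colorings}

We begin with the gadget. A \textbf{link} between two vertices $u \ne v$ is a
new copy of $K_{k-1}$ whose vertices are all adjacent to $u$ and to $v$, and to
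nothing else outside the copy. We call $u$ and $v$ its \textbf{ends}. A coloring
is \textbf{faithful} if the two ends of every link have the same color and the
link itself carries each of the other $k-1$ colors once.

\begin{theorem}[Kun, Powers, and Reyzin]\label{thm:strict}
For every fixed $k \ge 2$, it is NP-complete to decide whether a graph has a
strictly stable $k$-coloring.
\end{theorem}

\begin{proof}
Given an instance of NAE$_k$, build a graph $G$ as follows. Take a vertex for
each variable. For each triple take a new triangle, with one \emph{corner} for
each of the three entries. Join every corner to its variable by two links, as in
Figure~\ref{fig:gadgets}. This takes polynomial time. We make two observations.

\smallskip
\noindent \emph{1) Every strictly stable coloring of $G$ is faithful.}
A vertex $w$ of a link has exactly $k$ neighbors, so the numbers
$n_1(w),\dots,n_k(w)$ have average $1$. Since $n_{c(w)}(w)$ is strictly the
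smallest of them, it is $0$. Thus no vertex of a link shares its color with a
neighbor. The link therefore uses $k-1$ distinct colors, and both ends have the
remaining one.

\smallskip
\noindent \emph{2) A faithful coloring of $G$ is strictly stable if and only if
no triple's triangle is monochromatic.}
A variable or a link vertex has no neighbor of its own color and at least one of
every other color, so it is strictly stable. A corner sees, in its two links,
every other color twice and its own color not at all. Its only further neighbors
are the other two corners of its triangle. If at most one of them shares its
color, it is strictly stable. If both do, it sees every color exactly twice and
is not strictly stable.

\smallskip
Every coloring of the variables extends to a faithful coloring of $G$, and in a
faithful coloring each corner has the color of its variable. By the two
observations, $G$ has a strictly stable $k$-coloring exactly when the variables
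have a $k$-coloring with no monochromatic triple. \hfill $\square$
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,
  vtx/.style={circle,draw,inner sep=1pt,minimum size=5mm},
  cor/.style={circle,fill,inner sep=2pt},
  lnk/.style={rectangle,draw,rounded corners,inner sep=2pt,font=\scriptsize}]
\foreach \ang/\nm in {90/x,210/y,330/z}{
  \node[cor] (t\nm) at (\ang:0.6) {};
  \node[vtx] (v\nm) at (\ang:2.6) {$\nm$};
  \node[lnk] (a\nm) at (\ang+20:1.7) {$K_{k-1}$};
  \node[lnk] (b\nm) at (\ang-20:1.7) {$K_{k-1}$};
  \draw[very thick] (t\nm) -- (a\nm) -- (v\nm) -- (b\nm) -- (t\nm);
}
\draw (tx) -- (ty) -- (tz) -- (tx);
\node[vtx] (p) at (5.2,-0.4) {$v$};
\node[vtx] (q) at (4.2,1.3) {$v'$};
\node[lnk] (r) at (6.2,1.3) {$K_{k-1}$};
\draw[->] (p) -- (q);
\draw[->,very thick] (q) -- (r);
\draw[->,very thick] (r) -- (p);
\end{tikzpicture}
\caption{Left: the triangle for a triple $(x,y,z)$ in Theorem~\ref{thm:strict}.
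Right: the vertices added at $v$ in Theorem~\ref{thm:directed}. A thick line
stands for all edges between a vertex and a box. For $k=2$ each box is a single
vertex.}
\label{fig:gadgets}
\end{figure}

\section{Stable colorings in directed graphs}

For integers, $a<b$ is the same as $a+1 \le b$. So a vertex is strictly stable
exactly when it would be stable with one extra neighbor of its own color. In a
directed graph, a link can supply that neighbor.

\begin{theorem}[Kun, Powers, and Reyzin]\label{thm:directed}
For every fixed $k \ge 2$, it is NP-complete to decide whether a directed graph
has a stable $k$-coloring.
\end{theorem}

\begin{proof}
We reduce from the problem of Theorem~\ref{thm:strict}. Given an undirected
graph $G$, build a directed graph $D$ in polynomial time as follows. Direct each
edge of $G$ both ways. For each vertex $v$ of $G$, add a new vertex $v'$, the
edge $(v,v')$, and a link between $v'$ and $v$. Direct the edges from $v'$ to
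the link, from the link to $v$, and both ways inside the link, as in
Figure~\ref{fig:gadgets}.

Each new vertex has only $k-1$ out-neighbors, so some color is missing among
them. It is therefore stable exactly when no out-neighbor shares its color.
Hence all the new vertices are stable if and only if the coloring is faithful.

In a faithful coloring, the out-neighbors of an original vertex $v$ are its
neighbors in $G$ together with $v'$, which has the color of $v$. So $v$ is
stable in $D$ if and only if it is strictly stable in $G$. Since every coloring
of $G$ extends to a faithful coloring of $D$, the graph $D$ has a stable
$k$-coloring exactly when $G$ has a strictly stable one. \hfill $\square$
\end{proof}

\section{Discussion and open problems}

We chose the construction of Theorem~\ref{thm:strict} to be the same for all
$k$, and made no attempt to minimize its size or its degrees. For $k=2$, a small
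change recovers the NP-hardness at maximum degree three proved by
Jain~et~al.~\cite{JST26}. Replace a variable $x$ that has $d$ occurrences by
vertices $x_1,\dots,x_d$. Put one link between $x_i$ and $x_{i+1}$ for each
$i<d$, and just one link between $x_i$ and the $i$th corner of $x$. All degrees
are now at most three, and a faithful coloring gives all copies and corners of
$x$ the same color. In such a coloring a corner has three neighbors, of which
the link vertex has the opposite color. It is thus strictly stable exactly when
its triangle is not monochromatic, and the rest of the proof is unchanged.

We do not recover their degree-three result for $k=3$ or their explicit
running-time bounds, and it would be interesting to find equally short proofs of
these. One may also ask about planar graphs with two colors. A hardness proof
there would need a further idea, because planar not-all-equal 3-SAT can be
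solved in polynomial time~\cite{Mor88}.

\end{document}
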